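# Minimax Optimality of Regularized Total Least Squares under Quadratic Constraints, and the Exact Logarithmic Loss under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent system of $m$ linear equations in $n\le m$ unknowns is observed with independent $N(0,\sigma^2)$ errors in the matrix and in the right-hand side. Its solution lies in a closed convex set $K$ that has nonempty interior and contains the origin. We ask whether the global solution of the Regularized Total Least Squares (RTLS) problem is the best estimate. The loss is the squared backward error with respect to the exact system, and the exact matrix is arbitrary.

For every quadratic constraint we determine the minimax risk up to a universal constant and show that RTLS attains it. RTLS is also optimal for constraints $\|Lx\|_p\le U$, $1<p<\infty$, up to a constant depending only on $p$. For every $K$ it is optimal within a factor $O(\log n)$. This factor is exact: for infinitely many $n$ we construct a nonsymmetric $K$ on which RTLS loses a factor of order $\log n$ whenever $m\ge n^4$.

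## 1 Introduction

We study the statistical quality of the solution of

$$\min_{x\in K}\ f(x),\qquad f(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2},\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $m\ge n$. Throughout, $K$ is closed and convex, has nonempty interior and contains $0$. The classical choice is

$$K=\{x:\|Lx\|\le U\},\qquad U>0,\tag{2}$$

which gives the RTLS problem of [8, 18]. Problem (1) is nonconvex. Beck, Ben-Tal and Teboulle [1] showed that for (2) an $\epsilon$-global solution can nevertheless be computed in $O(n^3\log\epsilon^{-1})$ operations.

One solves (1) because $(A,b)$ is a noisy copy of an exact system $A_0x=b_0$. An algorithm for (1) therefore leaves a basic question open. How well does its output solve the exact system, and could a different method do better?

The answers known to us rest on assumptions about $A_0$. The asymptotic theory of TLS [7] needs a nonsingular limiting Gram matrix. The deterministic RTLS bounds in [14] need conditions linking $A_0$ and $L$. Minimax rates with a noisy operator are known for structured classes [5], such as self-adjoint elliptic operators [10] and operators with known eigenfunctions [11]. See also [19] for penalized estimation and [13] for sparse solutions under restricted eigenvalue conditions.

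Here $A_0$ is unrestricted. The solution need not then be identifiable, so we measure the squared backward error. We prove three results.

1. For (2), with $\lambda_1,\dots,\lambda_n$ the eigenvalues of $L^TL$, the minimax risk is of order
$$\sigma^2\Big(n+\Big[m\sum_{j=1}^n\min\{1,U^2/\lambda_j\}\Big]^{1/2}\Big),\tag{3}$$
and RTLS attains it (Theorem 4.1). The constants are universal and $L$ may be singular. By comparison, regularized least squares can have risk of order $\sigma^2m$.
2. For every $K$, RTLS is minimax within a factor $O(\log 2n)$ (Theorem 4.2).
3. The logarithm cannot be reduced (Theorem 5.1).

The third result is the most delicate. Constrained least squares is known to be suboptimal for some convex sets when the operator is fixed [3]. In our setting an adversary may adapt the operator to $K$, and by the first result this removes the suboptimality for every ellipsoid. We must therefore build a set that defeats all operators at once.

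The construction also has a geometric consequence. Recent work [16, 22] relates the Gaussian width of a set to estimation risk integrated over all noise levels. We show that a single Gaussian experiment can miss a factor $\log n$ of the width, even with a different signal strength in every direction (Remark 5.1).

Section 2 states the model and bounds the risk of RTLS. Section 3 gives a general scheme for lower bounds, which Section 4 uses to prove the first two results. Section 5 contains the construction and Section 6 gives examples. Standard tools are listed in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ are positive universal constants. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector.

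## 2 The RTLS Problem with Random Errors

We observe

$$A=A_0+\sigma E,\qquad b=b_0+\sigma e,\qquad b_0=A_0x_0,\quad x_0\in K,$$

where the entries of $\Xi=(E,e)$ are independent standard Gaussians. The loss of a point $x$ is

$$f_0(x)=\frac{\|A_0x-b_0\|^2}{1+\|x\|^2}.$$

By [1, Section 2], this is the squared Frobenius norm of the smallest change in $(A_0,b_0)$ that makes $x$ an exact solution. For a possibly randomized estimator $\hat x$ with values in $K$, put

$$R(\hat x)=\sup_{A_0,\ x_0\in K}\mathbb Ef_0(\hat x),\qquad R^*=\inf_{\hat x}R(\hat x).$$

The competing estimators may depend on $\sigma$. An *RTLS estimator* is any measurable $\hat x\in K$ with $f(\hat x)\le\inf_Kf+\sigma^2$. For (2), the algorithm of [1] provides one. For other sets we make no claim about the cost of computing it.

Risks scale as $\sigma^2$, so **we take $\sigma=1$ in all proofs**. Let

$$D=(A,b),\quad D_0=(A_0,b_0),\quad z(x)=\frac{(x,-1)}{\sqrt{1+\|x\|^2}},\quad S=z(K).$$

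Then $f(x)=\|Dz(x)\|^2$ and $f_0(x)=\|D_0z(x)\|^2$.

**Proposition 2.1** *Let $r$ be the number of singular values of $D_0$ that exceed $\sigma\sqrt m$. Every RTLS estimator satisfies*

$$\mathbb Ef_0(\hat x)\lesssim\sigma^2\big(1+r+\sqrt m\,w(S)\big).$$

*In particular, $R(\hat x)\lesssim\sigma^2(n+\sqrt m\,w(S))$.*

**Proof:** Write $w=w(S)$, $\hat z=z(\hat x)$ and $z_0=z(x_0)$. Let $P$ project onto the $r$ leading left singular vectors of $D_0$, and let $D_1=(I-P)D_0$. Expanding $\|D\hat z\|^2\le\|\Xi z_0\|^2+1$ gives

$$\tfrac12\|D_0\hat z\|^2\le2\|P\Xi\hat z\|^2-2\langle D_1\hat z,\Xi\hat z\rangle+\big(\|\Xi z_0\|^2-\|\Xi\hat z\|^2\big)+1 .$$

By Facts A.1 and A.2, the first term has mean at most $2(\sqrt r+w)^2+2$.

For unit vectors, $\|D_1(zz^T-z'z'^T)\|_F\le\sqrt{2m}\,\|z-z'\|$. The Sudakov–Fernique inequality therefore bounds the mean of the second term by $2\sqrt{2m}\,w$.

By Fact A.2, the third term has mean at most $m-(\sqrt{m-1}-w)_+^2\le1+2\sqrt m\,w$. Finally, $w\le\sqrt{n+1}\le\sqrt{2m}$ and $r\le n$. $\square$

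## 3 A Schematic Lower Bound

The term $n$ is present even when $A_0$ is known.

**Lemma 3.1** $R^*\gtrsim\sigma^2n$.

**Proof:** The intersection of $K$ with the unit ball contains a cube $\bar x+[-\theta,\theta]^n$, and necessarily $n\theta^2\le1$. Take $A_0=\theta^{-1}(I,0)^T$ and $x_0=\bar x+\theta\varepsilon$, with uniform signs $\varepsilon$. We use the elementary bound

$$\frac{\|x-x_0\|^2}{1+\|x\|^2}\ge\frac15\qquad\text{if }\|x_0\|\le1,\ \|x\|\ge2.\tag{4}$$

Whether or not $\|\hat x\|\ge2$, the number $5f_0(\hat x)$ is at least the number of coordinates in which $\hat x-\bar x$ has the wrong sign. The data carry one $N(\varepsilon_j,1)$ observation of each sign, so each sign is wrong with probability at least $0.15$. $\square$

For the term containing $\sqrt m$ we make $A_0$ random as well.

**Schematic Prior**

**Input:** Finitely many points $x_a\in\mathbb R^n$ and matrices $0\preceq Q_a\preceq\sqrt m\,I$ with $Q_az(x_a)=0$.

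1. Draw $a$ uniformly.
2. Draw the rows of $D_0$ independently from $N(0,Q_a/\sqrt m)$.

Almost surely $b_0=A_0x_a$. Let $\mathbb P_a$ be the law of $D$ given $a$.

**Proposition 3.1** *For $\sigma=1$ we have $\mathrm{KL}(\mathbb P_a,\mathbb P_{a'})\le\frac12\|Q_a-Q_{a'}\|_F^2$. Every estimator satisfies*

$$R(\hat x)\ge\frac{\sqrt m}2\,\mathbb E\big[z(\hat x)^TQ_az(\hat x)\,\mathbf 1\{x_a\in K\}\big].$$

**Proof:** Let $\Sigma_a=Q_a/\sqrt m$ and $\Delta=\Sigma_a-\Sigma_{a'}$. The rows of $D$ are $N(0,I+\Sigma_a)$. The divergences in the two directions therefore add up to

$$\tfrac m2\operatorname{tr}\big[\Delta(I+\Sigma_a)^{-1}\Delta(I+\Sigma_{a'})^{-1}\big]\le\tfrac m2\|\Delta\|_F^2 .$$

Given $(a,D)$, each row of $D_0$ has covariance $\Sigma_a(I+\Sigma_a)^{-1}\succeq\Sigma_a/2$. Hence $\mathbb E[\|D_0z\|^2\mid a,D]\ge\frac m2z^T\Sigma_az$ for every $z$. Averaging over the event $x_a\in K$ proves the claim. $\square$

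It remains to choose the points $x_a$ and the matrices $Q_a$.

## 4 Analysis and Main Results

### 4.1 The Case of a Symmetric Constraint

Let $K=-K$, and let $\|\cdot\|_K$ be the seminorm with unit ball $K$. Let $\kappa$ be the smallest number $\ge1$ such that

$$\mathbb E\|Mg\|_K^2\le\kappa^2\,\mathbb E\|F(g)\|_K^2,\qquad M=\mathbb E[F(g)g^T],$$

for all bounded measurable $F:\mathbb R^n\to\mathbb R^n$. This is the Gaussian K-convexity constant [17].

For (2) we have $\kappa=1$, because $F\mapsto Mg$ is an orthogonal projection. For $K=\{\|Lx\|_p\le U\}$ with $1<p<\infty$, $\kappa$ is at most the K-convexity constant of $\ell_p$, which is finite [17].

The next proof combines trace duality, as in [6], with the hyperrectangle method of [4]. Let $B$ be the Euclidean unit ball.

**Lemma 4.1** *If $K=-K$, then $R^*\gtrsim\sigma^2\big(n+\sqrt m\,w(K\cap B)/\kappa\big)$.*

**Proof:** Let $F(g)$ maximize $\langle g,x\rangle$ over $K\cap B$, and put $M=\mathbb E[F(g)g^T]$. Let $s_j$ and $v_j$ be its singular values and left singular vectors. Then

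$$\beta:=\sum_js_j\ge\operatorname{tr}M=w(K\cap B),\qquad\sum_js_j^2\le\mathbb E\|F\|^2\le1 .$$

In particular, $\beta\le\sqrt n\le\sqrt m$. Define

$$\theta_j=\frac{\min\{s_j,1/\beta\}}{13\kappa},\qquad x_\varepsilon=\sum_j\varepsilon_j\theta_jv_j,\quad\varepsilon\in\{\pm1\}^n .$$

Since $\min\{s,1/\beta\}\ge s-\beta s^2/4$, we have $\sum_j\theta_j\gtrsim\beta/\kappa$. Also $\|x_\varepsilon\|\le1$. The contraction principle and Jensen's inequality give

$$\mathbb E\|x_\varepsilon\|_K\le\frac{\sqrt{\pi/2}}{13\kappa}\,\mathbb E\|Mg\|_K<0.1 .$$

Hence $x_\varepsilon\in K$ with probability at least $0.9$.

Put $\gamma_j=\frac18\min\{1/\theta_j,\sqrt m\}$ and

$$G=\sum_j\gamma_jv_jv_j^T,\qquad Q_\varepsilon=(I,x_\varepsilon)^TG\,(I,x_\varepsilon).$$

These are valid inputs for the schematic prior. The number $x_\varepsilon^TGx_\varepsilon$ does not depend on $\varepsilon$. Flipping $\varepsilon_j$ therefore changes $Q_\varepsilon$ by a matrix of squared Frobenius norm $8\gamma_j^2\theta_j^2\le1/8$.

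By Proposition 3.1 and Pinsker's inequality, the guess $\hat\varepsilon_j=\operatorname{sign}\langle\hat x,v_j\rangle$ is wrong with probability at least $0.4$. With probability at least $0.3$, it is wrong and $x_\varepsilon\in K$.

Next,

$$z(\hat x)^TQ_\varepsilon z(\hat x)=\frac{(\hat x-x_\varepsilon)^TG(\hat x-x_\varepsilon)}{1+\|\hat x\|^2}\ge\frac15\sum_{j:\hat\varepsilon_j\ne\varepsilon_j}\gamma_j\theta_j^2 .$$

This is immediate if $\|\hat x\|\le2$. Otherwise it follows from (4) and $\min_j\gamma_j\ge\beta/8\ge\sum_j\gamma_j\theta_j^2$. Proposition 3.1 now yields

$$R^*\gtrsim\sqrt m\sum_j\gamma_j\theta_j^2\ge\tfrac18\Big(\sqrt m\sum_j\theta_j-n\Big).$$

Combining this with Lemma 3.1 completes the proof. $\square$

**Theorem 4.1** *If $K=-K$, every RTLS estimator satisfies $R(\hat x)\lesssim\kappa R^*$. For the quadratic constraint (2), with arbitrary $L$ and all $m\ge n$,*

$$R(\hat x)\asymp R^*\asymp\sigma^2\Big(n+\Big[m\sum_{j=1}^n\min\{1,U^2/\lambda_j\}\Big]^{1/2}\Big),$$

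*where $U^2/0=\infty$.*

**Proof:** Write $z\in S$ as $(z',z_{n+1})$. Then $z'\in K\cap B$ and $|z_{n+1}+1|\le\|z'\|$, so $w(S)\le2w(K\cap B)$. The first claim follows from Proposition 2.1 and Lemma 4.1.

For (2), let $\mathcal E$ be the ellipsoid whose axes are the eigenvectors of $L^TL$ and whose squared semiaxes are $\min\{1,U^2/\lambda_j\}$. Then $\mathcal E\subseteq K\cap B\subseteq\sqrt2\,\mathcal E$. The squared width of an ellipsoid is comparable to the sum of its squared semiaxes. $\square$

### 4.2 The Case of a General Convex Constraint

On $S$ we use the metric $\varrho(z,z')=\|zz^T-z'z'^T\|_F$. It satisfies

$$\min_\pm\|z\pm z'\|\le\varrho(z,z')\le\sqrt2\min_\pm\|z\pm z'\|.\tag{5}$$

Let $\mathcal P(\epsilon)$ be the largest size of an $\epsilon$-separated subset of $S$, and let $\psi=\sup_{\epsilon>0}\epsilon\sqrt{\log\mathcal P(\epsilon)}$. We use the standard local packing argument (compare [15]).

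**Lemma 4.2** $R^*\gtrsim\sigma^2(n+\sqrt m\,\psi)$.

**Proof:** Choose $\epsilon$ with $\epsilon^2\log\mathcal P(\epsilon)\ge\psi^2/2$. Then $\mathcal P(2\epsilon)\le\mathcal P(\epsilon)^{1/2}$. A maximal $2\epsilon$-separated set is a $2\epsilon$-net. Thus some ball of radius $2\epsilon$ contains $\epsilon$-separated points $z_1,\dots,z_N$ with $N\ge2$ and $\epsilon\sqrt{\log N}\ge\psi/2$. By (5) and a volume bound, $\log N\lesssim n$.

Let $s=\sqrt{\log N}/(9\epsilon)$. If $s>\sqrt m$, then $\sqrt m\,\psi\lesssim\log N\lesssim n$, and Lemma 3.1 suffices.

Otherwise take $Q_a=s(I-z_az_a^T)$. All divergences are at most $8s^2\epsilon^2\le\frac1{10}\log N$. By Fact A.4, $\varrho(z(\hat x),z_a)\ge\epsilon/2$ with probability at least $1/4$. Since $z^TQ_az=s\varrho(z,z_a)^2/2$, Proposition 3.1 gives $R^*\gtrsim\sqrt m\,s\epsilon^2\gtrsim\sqrt m\,\psi$. Together with Lemma 3.1 this proves the claim. $\square$

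**Theorem 4.2** *For every $K$ and all $m\ge n$, every RTLS estimator satisfies*

$$R(\hat x)\lesssim\log(2n)\,R^*.$$

**Proof:** Let $r_0=\sup_{z\in S}\varrho(z,z(0))$, so that $r_0\lesssim\psi$. By (5), $S$ is covered by $2\mathcal P(\epsilon)$ Euclidean balls of radius $\epsilon$. One ball suffices if $\epsilon\ge r_0$, because $S$ lies in the hemisphere centered at $z(0)$. Fact A.3 gives $w(S)\lesssim\psi\log(2n)$. Now apply Proposition 2.1 and Lemma 4.2. $\square$

## 5 A Constraint That Loses the Full Logarithm

**Theorem 5.1** *For infinitely many $n$ there is a compact convex set $K\subset\mathbb R^n$, with nonempty interior and containing $0$, such that for all $m\ge n^4$ every RTLS estimator satisfies*

$$R(\hat x)\gtrsim(\log n)\,R^* .$$

The set consists of about $\log n$ blocks of increasing dimension, each contributing a constant to the width. For a product of balls, the adversary could hide the solution in all blocks at once.

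To prevent this, each block carries a matrix $X_j$ that dominates the outer products of the vectors in that block, as in a semidefinite relaxation. A random linear image of $X_j$ is added to every later block. An operator that is sensitive to one block then reveals most of each earlier matrix, and this leaves little uncertainty in the earlier blocks. The use of nonlinear coordinates to obstruct linear structure was suggested by Bourgain's example for the K-convexity constant [2].

### 5.1 The Construction

Let $\ell$ be a large integer and set

$$d=16^{5\ell},\qquad d_j=16^jd\quad(1\le j\le\ell),\qquad n=1+\sum_{j=1}^\ell d_j,\qquad T=d^{3/2}.$$

Then $n\le2d^{6/5}$ and $\log n\asymp\ell$. Split $\mathbb R^n$ into block $0$, of dimension one, and blocks $1,\dots,\ell$, of dimensions $d_j$. Let $P_j$ be the coordinate projectors.

Let $\mathbb S^{d_k}$ be the space of symmetric matrices with the Frobenius inner product, and let

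$$\mathcal X_k=\{X\in\mathbb S^{d_k}:X\succeq0,\ \operatorname{tr}X\le1\}.$$

A standard Gaussian element of $\mathbb S^{d_k}$ has expected spectral norm $O(\sqrt{d_k})$, so $w(\mathcal X_k)\lesssim\sqrt{d_k}$. For $k<j$, let $Z_{jk}:\mathbb S^{d_k}\to\mathbb R^{d_j}$ be independent linear maps with independent $N(0,1/d_j)$ entries in orthonormal bases.

**Lemma 5.1** *With probability tending to one as $\ell\to\infty$, the following hold for all $k<j$ and all $\Delta\in\mathbb S^{d_k}$ of nuclear norm at most $4$:*

$$\|Z_{jk}\Delta\|\lesssim\|\Delta\|_F+4^{-(j-k)},\qquad w(Z_{jk}\mathcal X_k)\lesssim\sqrt{d_k}.\tag{6}$$

**Proof:** Let $r=16^{j-k}$. The matrices of rank at most $r$ and Frobenius norm one form a set of width $O(\sqrt{rd_k})=O(\sqrt{d_j})$. By Facts A.1 and A.2, $\|Z_{jk}\Delta\|\lesssim1$ on this set, except with probability $e^{-d_j}$.

Split a general $\Delta$ into groups of $r$ eigenvalues, in decreasing order of modulus. The Frobenius norms of the pieces add up to at most $\|\Delta\|_F+4/\sqrt r$. This proves the first bound.

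The width in (6) has mean $O(\sqrt{d_k})$ and is a 1-Lipschitz function of $\sqrt{d_j}Z_{jk}$. Concentration and a union bound finish the proof. $\square$

On this event, $\|Z_{jk}X\|\le C_1$ on $\mathcal X_k$ for a universal $C_1\ge1$. Put $\gamma=1/(2C_1^2)$.

**Construction of $V$**

**Variables:** $X_j\in\mathcal X_j$ and $u_{jj}\in\mathbb R^{d_j}$ with $\|u_{jj}\|\le1$. For $k<j$ write $u_{jk}=Z_{jk}X_k$.

**Constraints:**

$$X_j\succeq\gamma\,4^{-(j-k)}u_{jk}u_{jk}^T\qquad(1\le k\le j\le\ell).\tag{7}$$

**Output:** $V$ is the set of all $(x_1,\dots,x_\ell)$ with

$$x_j=\sum_{k=1}^js_{jk}u_{jk},\qquad s_{jk}=2^{j-k}d_j^{-1/2}.\tag{8}$$

The set $V$ is a linear image of a compact convex set, and it contains $0$. Its radius is $O(d^{-1/2})$. Thus $\bar V=[0,1]\times V$ has diameter at most $2$ for large $\ell$.

**Lemma 5.2** *$V$ has nonempty interior and $w(V)\ge\ell/2$.*

**Proof:** Choose the $u_{jj}$ freely in their unit balls and define recursively

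$$X_j=\gamma\sum_{k\le j}4^{-(j-k)}u_{jk}u_{jk}^T .$$

These variables are feasible. Block $x_j$ equals $d_j^{-1/2}u_{jj}$ plus a function of the earlier $u_{kk}$, so $V$ has positive volume.

Now take $u_{jj}=g_j/\|g_j\|$, where $g_j$ is block $j$ of a standard Gaussian vector. The terms with $k<j$ are independent of $g_j$. Hence $\mathbb E\langle g,x\rangle=\sum_jd_j^{-1/2}\,\mathbb E\|g_j\|\ge\ell/2$. $\square$

The operator will be chosen after the maps $Z_{jk}$, so we need a recovery statement that is uniform over all measurements. For integers $p\ge1$ and $2p<J\le\ell$, put $\delta=16^{-p}$. Let $\mathcal M(J,p)$ be the set of $n\times n$ matrices $M$ with

$$\|M\|\le1,\qquad MP_j=0\ \ (j<J-2p),\qquad\|MP_J\|_F^2\ge\delta^2d_J/2 .$$

Note that $\delta^2d_J=d_{J-2p}\ge16d$.

**Lemma 5.3** *With probability tending to one, (6) holds together with the following property. For every such $J,p$ and every $M\in\mathcal M(J,p)$, there are subspaces $F_k\subseteq\mathbb S^{d_k}$, $k<J$, of dimension at most $T$, such that*

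$$\operatorname{dist}(X_k'-X_k,F_k)\lesssim2^{-(J-k)}\Big(\delta^{-1}\sqrt{d_J}\,\|M(x'-x)\|+\delta^{-5/2}\Big)\tag{9}$$

*for all $x,x'\in\bar V$ and all variables $(X_k)$, $(X'_k)$ representing them.*

**Proof:** Fix $J$ and $p$. On tuples $\Delta=(\Delta_k)_{k<J}$ use the Euclidean norm

$$|\Delta|^2=\sum_{k<J}4^{J-k}\|\Delta_k\|_F^2 .$$

Let $\Lambda\Delta\in\mathbb R^n$ have block $j$ equal to $\sum_{k<\min\{j,J\}}s_{jk}Z_{jk}\Delta_k$. Its block $J$ is $d_J^{-1}\mathcal Z\Delta$, where $\mathcal Z$ is a standard Gaussian operator for the norm $|\cdot|$.

*Step 1: nets.* Let $\eta=C_2/\delta$. By Sudakov's inequality, $\mathcal X_k-\mathcal X_k$ has an $\eta3^{-(J-k)}$-net whose log-cardinality is $O(d_J\eta^{-2}(9/16)^{J-k})$. Let $\mathcal N$ be the product of these nets. For a large universal $C_2$,

$$\log|\mathcal N|\le\delta^2d_J/128 .$$

Also choose a $(1/n)$-net of $\mathcal M(J,p)$ in the spectral norm, with at most $(3n)^{n^2}$ elements. All nets are subsets of the sets they approximate.

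*Step 2: points of the nets.* We claim that, with probability tending to one, every $\tilde M$ in the matrix net has a subspace $F$ of dimension at most $T$ with

$$\sqrt{d_J}\,\|\tilde M\Lambda\Delta\|\ge\tfrac\delta4\operatorname{dist}(\Delta,F)\qquad\text{for all }\Delta\in\mathcal N.\tag{10}$$

If no such $F$ exists, greedy selection produces $\Delta^1,\dots,\Delta^T\in\mathcal N$ such that

$$\sqrt{d_J}\,\|\tilde M\Lambda\Delta^i\|<\tfrac\delta4r_i,\qquad r_i=\operatorname{dist}\big(\Delta^i,\operatorname{span}\{\Delta^1,\dots,\Delta^{i-1}\}\big)>0 .$$

Fix $\tilde M$ and such a sequence. Condition on all $Z_{jk}$ with $j\ne J$ and on $\mathcal Z\Delta^1,\dots,\mathcal Z\Delta^{i-1}$. Then $\mathcal Z\Delta^i$ is a fixed vector plus $r_i$ times a standard Gaussian vector. The $i$-th inequality therefore requires

$$\|\tilde MP_J\xi+v\|<\tfrac\delta4\sqrt{d_J}\le\tfrac12\|\tilde MP_J\|_F$$

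for a standard Gaussian $\xi$ and a fixed $v$. By Fact A.1, its conditional probability is at most $\exp(-\delta^2d_J/64)$.

A union bound over sequences, matrices, $J$ and $p$ bounds the failure probability by

$$\ell^2(3n)^{n^2}\exp(-Td/8).$$

This tends to zero, because $Td=d^{5/2}$ and $n^2\le4d^{12/5}$.

*Step 3: general points.* Let $h=x'-x$ and $\Delta_k=X'_k-X_k$. Choose net points $\tilde M$ and $\tilde\Delta$ approximating $M$ and $\Delta$. Then $|\Delta-\tilde\Delta|\lesssim\delta^{-1}$ and $\sqrt{d_J}\|(M-\tilde M)h\|\le2$.

Only blocks $j\ge J-2p$ affect $\tilde M$, and $\sqrt{d_J}\,s_{jk}=4^{J-j}2^{j-k}$. Hence (6) gives

$$\sqrt{d_J}\,\|\tilde M\Lambda(\Delta-\tilde\Delta)\|\lesssim\sum_{j\ge J-2p}\ \sum_{k<\min\{j,J\}}4^{J-j}2^{j-k}\big(\eta3^{-(J-k)}+4^{-(j-k)}\big)\lesssim\delta^{-3/2}.$$

Apart from block $0$, the vector $h-\Lambda\Delta$ consists of the terms of (8) with $k=j$ or $k\ge J$. Therefore

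$$\sqrt{d_J}\,\|\tilde M(h-\Lambda\Delta)\|\lesssim\sum_{j\ge J-2p}4^{J-j}+\sum_{j>k\ge J}2^{J-j}2^{J-k}\lesssim\delta^{-1}.$$

Applying (10) to $\tilde\Delta$, we obtain $\operatorname{dist}(\Delta,F)\lesssim\delta^{-1}\sqrt{d_J}\|Mh\|+\delta^{-5/2}$. Take $F_k$ to be the projection of $F$ onto its $k$-th component. $\square$

From now on, fix maps $Z_{jk}$ for which (6) and (9) hold.

### 5.2 Gaussian Experiments on $\bar V$

**Proposition 5.1** *Fix any $G\succeq0$. Let $x,x'$ be random points of $\bar V$ and $g,g'$ standard Gaussian vectors, with $g$ independent of $x$ and $g'$ independent of $x'$. Put $h=x'-x$ and $\zeta=Gh-(g-g')$. Then*

$$\mathbb E\,h^TGh\lesssim\tau,\qquad\text{where }\tau=(1+\mathbb E\|\zeta\|^2)^{1/2}.$$

**Proof:** Represent each point of $V$ by its feasible variables of least Euclidean norm. They are measurable functions of the point. Put $Y=g-g'$ and

$$\Phi=\mathbb E\,h^TGh,\qquad\Phi_{jk}=s_{jk}\,\mathbb E\langle u'_{jk}-u_{jk},Y_j\rangle,\qquad\Phi_j=\sum_{k\le j}|\Phi_{jk}| .$$

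Since $Gh=Y+\zeta$ and $\|h\|\le2$,

$$\Phi\le C\tau+\sum_{j=1}^\ell\Phi_j.\tag{11}$$

Write $a=j-k$. The vector $u_{jk}$ ranges over a set of width $O(\sqrt{d_k})$, by (6) if $k<j$ and trivially if $k=j$. Hence

$$|\Phi_{jk}|\lesssim s_{jk}\sqrt{d_k}=2^{-a}.\tag{12}$$

Let $\Pi_\lambda$ be the spectral projector of $G$ for the eigenvalues exceeding $\lambda$. For an integer $p\ge1$ and $\delta=16^{-p}$, call block $j$ *$p$-active* if

$$\operatorname{tr}(P_j\Pi_{\delta d_j})\ge\delta d_j .$$

*Step 1: an inactive block contributes little.* Suppose that $p\le j$ and block $j$ is not $p$-active. With $\Pi=\Pi_{\delta d_j}$, write

$$Y=\Pi Y+(I-\Pi)Gh-(I-\Pi)\zeta .$$

We have $\mathbb E\|P_j\Pi Y\|\le2\sqrt{\delta d_j}$ and $\|(I-\Pi)Gh\|^2\le\delta d_j\,h^TGh$. Since $\|u'_{jk}-u_{jk}\|\lesssim1$ and $d_j^{-1/2}\le4^{-p}$, it follows that

$$|\Phi_{jk}|\lesssim2^a4^{-p}(\tau+\sqrt\Phi).$$

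Combine this with (12), using $\sum_{a\ge0}\min\{2^{-a},2^at\}\lesssim t^{1/2}$. The result is

$$\Phi_j\lesssim2^{-p}(\tau+\sqrt\Phi)^{1/2}.\tag{13}$$

By (12), this bound also holds with $p=0$ for every block.

*Step 2: an active block reveals the earlier matrices.* Suppose that block $J$ is $p$-active and $J-10p\ge1$. Let $M_0=P_J\Pi_{\delta d_J}$. The Cauchy–Schwarz inequality gives $\|M_0P_J\|_F^2\ge\delta^2d_J$.

The blocks $j<J-2p$ have total dimension at most $\delta^2d_J/2$. Let $Q$ project onto the orthogonal complement of their image under $M_0$. Then $M=QM_0$ belongs to $\mathcal M(J,p)$.

Moreover, $M=M_1G$ for a matrix $M_1$ of rank at most $d_J$ and norm at most $1/(\delta d_J)$. Hence

$$d_J\,\mathbb E\|Mh\|^2=d_J\,\mathbb E\|M_1(Y+\zeta)\|^2\lesssim\tau^2\delta^{-2}.$$

Since $\delta^{-5/2}=2^{10p}$, (9) shows that for $1\le j\le J-10p$,

$$\big(\mathbb E\operatorname{dist}^2(X'_j-X_j,F_j)\big)^{1/2}\lesssim\epsilon_j:=\tau\,2^{-(J-10p-j)}.\tag{14}$$

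*Step 3: those earlier blocks contribute little.* Let $W_j=g_jg_j^T-I$. For every fixed symmetric $H$ we have $\mathbb E\langle W_j,H\rangle^2=2\|H\|_F^2$. By independence, $\mathbb E\langle X_j,W_j\rangle=0$. Splitting $X_j'-X_j$ along $F_j$ and its orthogonal complement, we obtain from (14)

$$\mathbb E\,g_j^TX'_jg_j\le1+\mathbb E\langle X_j'-X_j,W_j\rangle\lesssim\sqrt T+\epsilon_jd_j\lesssim\epsilon_jd_j .$$

The last inequality uses $\sqrt T/d_j\le2^{-5\ell}\le\epsilon_j$. The constraint (7) now gives

$$\mathbb E|\langle u'_{jk},g_j\rangle|\lesssim2^a\sqrt{\epsilon_jd_j}.$$

The same bound holds for $\langle u_{jk},g'_j\rangle$. The other two terms of $\Phi_{jk}$, namely $\langle u_{jk},g_j\rangle$ and $\langle u'_{jk},g'_j\rangle$, have mean zero. Thus $|\Phi_{jk}|\lesssim4^a\sqrt{\epsilon_j}$. Together with (12) and $\sum_{a\ge0}\min\{2^{-a},4^at\}\lesssim t^{1/3}$, this gives

$$\Phi_j\lesssim\epsilon_j^{1/6}.\tag{15}$$

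*Step 4: summation.* Let $j^*$ be the largest positive value of $J-10p$ over pairs for which block $J$ is $p$-active. Put $j^*=0$ if there is none.

For $j\le j^*$, (15) gives $\Phi_j\lesssim(\tau2^{-(j^*-j)})^{1/6}$.

For $j>j^*$, take $p=\lceil(j-j^*)/10\rceil-1$. Then $j-10p>j^*$, so either $p=0$ or block $j$ is not $p$-active. In both cases (13) applies.

Both bounds are summable in $j$, so (11) becomes $\Phi\lesssim\tau+\Phi^{1/4}$. Since $\Phi$ is finite and $\tau\ge1$, we conclude that $\Phi\lesssim\tau$. $\square$

**Remark 5.1** Observe $y=Gx+g$ with any prior on $\bar V$, and let $x'$ be a draw from the posterior. This is the usual replica device of Bayesian estimation. Then $g'=y-Gx'$ is standard Gaussian and independent of $x'$, and $\zeta=0$. Thus the Bayes risk for the loss $h^TGh$ is $O(1)$ for every prior and every $G\succeq0$, although $w(\bar V)\gtrsim\log n$.

### 5.3 Proof of Theorem 5.1

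Take

$$K=\Big\{\tfrac tn(1,v):0\le t\le1,\ v\in V\Big\}\subseteq\tfrac1n\bar V .$$

This set is compact and convex, has nonempty interior and contains $0$. Let $m\ge n^4$. The theorem follows from the next two lemmas and $\ell\asymp\log n$.

**Lemma 5.4** $R^*\lesssim\sigma^2\sqrt m/n$.

**Proof:** By Fact A.5, it suffices to bound the Bayes risk of every finitely supported prior on $(A_0,x_0)$. Draw $(A_0',x_0')$ from the posterior and use $x_0'$ as the estimate. With $h=x_0'-x_0$, its loss is at most $\|A_0h\|^2$.

Define

$$H=(A^TA)^{1/2},\qquad G=H^{-1}(H^2-mI)_+,\qquad g=H^{-1}A^Te .$$

Given $A$, the vector $g$ is standard Gaussian and independent of $x_0$. Let $P$ project onto an $n$-dimensional subspace, determined by $A_0$, that contains the range of $A_0$. Put $W=E^T(I-P)E$. Then $H^2\succeq W$ and $A^TA_0=H^2-A^TPE-W$. Consequently,

$$H^{-1}A^Tb=Gx_0+g+\zeta_0,\tag{16}$$

where

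$$\zeta_0=H^{-1}\big[(mI-W)-(mI-H^2)_+-A^TPE\big]x_0 .$$

Since $\|H^{-1}A^T\|=1$ and $\|x_0\|\le2/n$,

$$\|\zeta_0\|\le\frac2n\Big(\frac{2\|W-mI\|}{\sqrt{\lambda_{\min}(W)}}+\|PE\|\Big).$$

Fact A.6 and the Cauchy–Schwarz inequality give $\mathbb E\|\zeta_0\|^2\lesssim1$.

The tuples $(A_0',x_0',A,b)$ and $(A_0,x_0,A,b)$ have the same law. So (16) also holds for the primed quantities, with the same left-hand side and the same $G$. Subtracting,

$$Gh=g-g'+\zeta_0-\zeta_0' .$$

Hence $\mathbb E\|Gh\|^2\lesssim n$. Apply Proposition 5.1 conditionally on $A$, to the points $nx_0,nx_0'$ and the matrix $G/n$. This gives $\mathbb E\,h^TGh\lesssim1/n$.

Comparing eigenvalues shows that $H^2-mI\preceq\sqrt m\,G+G^2$. Also,

$$\|Ah\|^2=\|A_0h+PEh\|^2+h^TWh .$$

It follows that

$$\|A_0h\|^2\le2\sqrt m\,h^TGh+2\|Gh\|^2+2\big(\|PE\|^2+\|W-mI\|\big)\|h\|^2 .$$

The right-hand side has mean $O(\sqrt m/n+n)$, which is $O(\sqrt m/n)$ because $m\ge n^4$. $\square$

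The last step exploits a bias of the kind seen in constrained least squares [3]: noise pulls the estimate away from the apex of $K$.

**Lemma 5.5** *For large $\ell$, every RTLS estimator satisfies $R(\hat x)\gtrsim\sigma^2\ell\sqrt m/n$.*

**Proof:** Put $\nu=\sqrt m\,w(V)/n$. Take $x_0=0$. Let the first column of $A_0$ be $n\sqrt\nu\,q$ for a unit vector $q$, and let its other columns vanish.

The vector $(g_0,\bar g)=E^Te/\|e\|$ is standard Gaussian. For $x=\frac tn(1,v)$,

$$(1+\|x\|^2)\frac{f(x)-f(0)}\nu=t^2-2t\,\frac{\|e\|}{\sqrt m}\,\frac{g_0+\langle\bar g,v\rangle}{w(V)}+\frac{2t\,q^T(Ex-e)}{\sqrt\nu}+\frac{x^T(E^TE-\|e\|^2I)x}\nu .$$

Let $\ell\to\infty$. All estimates below are uniform in $x\in K$ and $m\ge n^4$.

We have $\|x\|\le2/n$, $\nu\to\infty$, $q^T(Ex-e)=O_P(1)$ and $\|E^TE-\|e\|^2I\|=O_P(\sqrt{mn})$. The last two terms are therefore $o_P(1)$. By Fact A.1, $\max_{v\in V}\langle\bar g,v\rangle=w(V)+O_P(1)$. Thus, uniformly in $t$,

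$$\min_{v\in V}\frac{f(x)-f(0)}\nu=t^2-2t+o_P(1).$$

The parameter $\hat t$ of any RTLS estimator consequently tends to $1$ in probability. Its loss is $\nu\hat t^{\,2}/(1+\|\hat x\|^2)$, and $\nu\ge\ell\sqrt m/(2n)$ by Lemma 5.2. $\square$

**Remark 5.2** The set $K$ is not centrally symmetric, and the better estimator in Lemma 5.4 comes from a minimax theorem rather than an algorithm. We do not determine the worst factor over symmetric sets.

## 6 Examples

**No regularization.** For $L=0$, (3) is of order $\sigma^2\sqrt{mn}$. Ordinary TLS is therefore minimax up to a constant.

**First differences.** The first-difference matrix, used for the inverse Laplace transform in [1], has $\lambda_j=4\sin^2(\pi(j-1)/2n)$. For $U=1/n$ the sum in (3) is of order one, and the minimax risk is of order $\sigma^2(n+\sqrt m)$. On a particular ill-posed system, Proposition 2.1 replaces $n$ in the upper bound by the numerical rank $r$.

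**The unit $\ell_1$ ball.** The map $z$ is 1-Lipschitz, so $w(S)\lesssim\sqrt{\log2n}$. The $2n$ vertices give $\psi\gtrsim\sqrt{\log2n}$. By Proposition 2.1 and Lemma 4.2, RTLS is minimax up to a constant, with risk of order $\sigma^2(n+\sqrt{m\log2n})$.

**Regularized least squares.** Fix $n$, $K$ and $0\ne x_0\in K$, and take $A_0=\sigma\sqrt m\,(I,0)^T$. As $m\to\infty$, the coefficients of the quadratic $\|Ax-b\|^2/(m\sigma^2)$ converge in probability to those of $\|x-x_0\|^2+1+\|x\|^2$. Its minimizer over $K$ therefore converges to $x_0/2$. The loss is asymptotic to $m\sigma^2\|x_0\|^2/(4+\|x_0\|^2)$, while the risk of RTLS is $O(\sigma^2\sqrt m)$.

## Appendix

### A Known Results

**Fact A.1 (Gaussian concentration [17, 21])** If $\phi$ is 1-Lipschitz, then $\operatorname{Var}\phi(g)\le1$. Each tail of $\phi(g)-\mathbb E\phi(g)$ beyond $t$ has probability at most $e^{-t^2/2}$. With Anderson's inequality this gives, for $\|M\|\le1$, $\|M\|_F\ge2$ and any $v$,

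$$\mathbb P\big(\|Mg+v\|\le\|M\|_F/2\big)\le\exp(-\|M\|_F^2/32).$$

**Fact A.2 (Gaussian comparison [9, 21])** Let $\Xi$ be a standard Gaussian matrix with $k\ge1$ rows, and let $S$ be a set of unit vectors. Then

$$\sqrt{k-1}-w(S)\le\mathbb E\inf_{z\in S}\|\Xi z\|\le\mathbb E\sup_{z\in S}\|\Xi z\|\le\sqrt k+w(S).$$

Also, a $\lambda$-Lipschitz map multiplies the width of a set by at most $\lambda$ (Sudakov–Fernique).

**Fact A.3 (Two-sided Sudakov inequality [21, Theorem 8.1.13])** Let $N(T,\epsilon)$ be the Euclidean covering number of a bounded set $T\subset\mathbb R^k$, and let $s=\sup_\epsilon\epsilon\sqrt{\log N(T,\epsilon)}$. Then $s\lesssim w(T)\lesssim s\log(2k)$.

**Fact A.4 (Fano and Pinsker [20])** If $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac1{10}\log N$, every test between them has average error at least $1/4$.

**Fact A.5 (Minimax theorem [12, Chapter 2])** Consider a dominated statistical model, a compact metric action space and a nonnegative loss that is continuous in the action. The minimax risk over randomized estimators equals the supremum of the Bayes risks of finitely supported priors.

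**Fact A.6 (Wishart moments [21, 23])** Let $E$ be an $m\times n$ standard Gaussian matrix with $m\ge10n$. Let $P$ be a fixed orthogonal projector of rank $n$, and let $W=E^T(I-P)E$. Then

$$\mathbb E\|PE\|^2\lesssim n,\qquad\mathbb E\|W-mI\|^4\lesssim(mn)^2,\qquad\mathbb E\operatorname{tr}W^{-2}\lesssim n/m^2 .$$
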